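# Sparse affine shift-coupling proofs of privacy for linear Laplace programs

Claude

*Autonomous unpublished manuscript*

## Summary

The standard privacy proof for the sparse vector technique leaves almost every noise sample alone and pays to move a few. We show that a proof of this shape exists for every private program that adds Laplace noise to its inputs, computes linearly with the noisy values, and makes its branches public.

Consider a path with privacy loss $\varepsilon$ and smallest noise rate $\varepsilon_0$. Let $\bar\varepsilon$ be $\varepsilon$ plus twice the total rate of the samples that do not read a new input, such as thresholds, and let $K=\bar\varepsilon/\varepsilon_0$. We construct a shift-coupling proof for the path that pays for only $O(K\log^{1/2}2K)$ samples, chosen without looking at the input differences. It moves them by an affine function of the differences, at cost $O(\bar\varepsilon\sqrt K\log^{3/4}2K)$. These bounds do not depend on the length of the path, the number of stored variables, or the coefficients in the program.

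Both bounds are optimal up to the logarithms. In particular, sparse proofs and affine proofs can each be forced to lose a factor of order $\sqrt K$. As consequences, one linear program certifies the privacy of a path within the stated cost, and the noise on all unpaid samples can be published at that cost. Proofs are chosen path by path; we do not give a decision procedure for all paths of an automaton at once.

## Contents

1. Linear Laplace programs
2. Sparse and affine shift-coupling proofs
3. What privacy says about the constraints
4. Constructing a sparse affine proof
5. Is the factor $\sqrt K$ necessary?

Lemmata

## 1 Linear Laplace programs

An input is a finite stream of real numbers. Two streams are adjacent if they have the same length and differ by at most $1$ in every entry. We fix the length, on which none of our bounds will depend.

**Definition 1.1.** *A **linear Laplace program** is a finite tree whose internal nodes carry instructions of three kinds.*

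- ***Sample.*** *Draw $z=\mu+a+\eta$. Here $\mu$ is a constant, $a$ is either $0$ or a specified entry of the stream, and $\eta$ is independent noise with density $\frac{e}{2}\exp(-e|\eta|)$ for some $e>0$, called the **rate** of the sample.*
- ***Test.*** *Branch according to which cell of a finite partition into polyhedra contains the samples drawn so far. Cells may be described by strict or weak inequalities.*
- ***Release.*** *Output the value of a linear form in the samples drawn so far.*

*The output consists of the root-to-leaf path taken and the released values.*

Unrolling a DiPA [5] for finitely many steps gives such a program, since output distinction makes the path public. The definition also covers noisy max, released gaps, running sums and moving averages of noisy values, and arbitrary linear updates of stored variables.

Throughout, $\rho$ is a path of positive probability. Its samples are $z_1,\dots,z_n$, with rates $\varepsilon_1,\dots,\varepsilon_n$.

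**Definition 1.2.** *The **constraint vectors** $g_1,\dots,g_T\in\mathbb R^n$ of $\rho$ consist of*

- *the vector $g$, for each inequality $\langle g,z\rangle\le c$ or $\langle g,z\rangle<c$ imposed by a test on $\rho$;*
- *both $g$ and $-g$, for each form $\langle g,z\rangle$ released on $\rho$.*

**Definition 1.3.** *The **privacy loss** $\operatorname{loss}(\rho)$ is the least $\varepsilon$ such that $\Pr_a[E]\le e^{\varepsilon}\Pr_{a'}[E]$ for all adjacent $a,a'$ and all measurable sets $E$ of outputs with path $\rho$.*

A program is $\varepsilon$-differentially private if and only if every path has loss at most $\varepsilon$.

**Definition 1.4.** *A sample on $\rho$ is **fresh** if it reads an entry that no earlier sample on $\rho$ has read. Otherwise it is **auxiliary**. Put*

$$\bar\varepsilon=\operatorname{loss}(\rho)+2\sum_{i\text{ auxiliary}}\varepsilon_i,\qquad \varepsilon_0=\min_i\varepsilon_i,\qquad K=\frac{\bar\varepsilon}{\varepsilon_0},\qquad L=48+8\ln K .$$

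Noisy thresholds and the variable `insample'` of a DiPA are auxiliary. A path with no nonzero constraint vector has loss $0$, and we exclude such paths. Proposition 3.1 will then show that $K\ge1$.

## 2 Sparse and affine shift-coupling proofs

### 2.1 Validity and cost

Passing from a stream to an adjacent one changes the means of the samples by some $\Delta\in[-1,1]^n$. If we also displace the noise by $v$, the samples shift by $\gamma=\Delta+v$.

**Definition 2.1.** *A shift $\gamma\in\mathbb R^n$ is **valid** for $\rho$ if $\langle g_t,\gamma\rangle\le0$ for all $t$.*

The following is the pointwise coupling argument of Barthe et al. [2], in the path-by-path form used by Nittoor [11].

**Proposition 2.1.** *Suppose that passing from $a$ to $a'$ changes the means by $\Delta$, and that $\Delta+v$ is valid for $\rho$. Then every measurable set $E$ of outputs with path $\rho$ satisfies*

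$$\Pr_a[E]\le \exp\Big(\sum_i\varepsilon_i|v_i|\Big)\Pr_{a'}[E].$$

*This remains true if the output also includes the noise $\eta_i$ of any specified samples with $v_i=0$.*

*Proof.* If noise $\eta$ follows $\rho$ on $a$, then noise $\eta+v$ follows $\rho$ on $a'$ and releases the same values. The two noise vectors agree wherever $v_i=0$. Translation by $v$ changes the noise density by a factor of at most $\exp(\sum_i\varepsilon_i|v_i|)$. □

**Definition 2.2.** *A **shift-coupling proof** for $\rho$ is a map $v:[-1,1]^n\to\mathbb R^n$ such that $\Delta+v(\Delta)$ is always valid. Its **cost** is $\sup_\Delta\sum_i\varepsilon_i|v_i(\Delta)|$. It **pays for** sample $i$ if $v_i$ is not identically zero.*

**Definition 2.3.** *A proof is **affine** if $v(\Delta)=c+A\Delta$. Its **static cost** is*

$$\sum_i\varepsilon_i\Big(|c_i|+\sum_j|A_{ij}|\Big).$$

The static cost charges each sample for its own worst case, so it is at least the cost.

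For example, the usual proof for Above Threshold takes $v_i=1-\Delta_i$ on the threshold and on the last query, and $v_i=0$ elsewhere. It is affine and pays for two samples, however long the path is.

For DiPA, Nittoor [11] shows that tight proofs must depend on $\Delta$. He also shows that relaxed proofs, in which $\gamma$ is constant, are found by linear programming and have a bounded additive overhead. Constant shifts stop being adequate once arithmetic is allowed. Suppose a program releases $Nz_0+z_1+\dots+z_N$, where all samples are fresh and have rate $\varepsilon_0$. A constant shift costs at least $(N+1)\varepsilon_0$. The affine proof that moves only $z_0$, by

$$v_0=-\Delta_0-\frac1N\sum_{i\ge1}\Delta_i,$$

costs $2\varepsilon_0$.

### 2.2 Every path has a sparse affine proof

**Theorem 1.** *Every path $\rho$ of a linear Laplace program has an affine shift-coupling proof such that*

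1. *the set $S$ of paid samples satisfies $\sum_{i\in S}\varepsilon_i\le 25\,\bar\varepsilon\sqrt L$, and hence $|S|\le25K\sqrt L$;*
2. *the static cost is at most $411\,\bar\varepsilon\sqrt K\,L^{3/4}$.*

We prove this in Sections 3 and 4. We first record two consequences.

**Corollary 1.1.** *Let $\operatorname{LP}(\rho)$ be the value of*

$$\min_{c,A}\ \sum_i\varepsilon_i\Big(|c_i|+\sum_j|A_{ij}|\Big)\quad\text{subject to}\quad \|g_t+A^{\mathsf T}g_t\|_1+\langle c,g_t\rangle\le0\quad\forall t .$$

*This is a linear program of size polynomial in $n$ and $T$, and*

$$\operatorname{loss}(\rho)\le\operatorname{LP}(\rho)\le411\,\bar\varepsilon\sqrt K\,L^{3/4}.$$

*In particular, consider a family of programs whose rates are bounded below and whose auxiliary samples have bounded total rate on each path. The family is differentially private with a common parameter if and only if $\operatorname{LP}(\rho)$ is bounded over all its paths.*

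*Proof.* The left side of constraint $t$ is the maximum of $\langle g_t,\Delta+c+A\Delta\rangle$ over $\Delta\in[-1,1]^n$. The feasible points are therefore exactly the affine proofs. Apply Proposition 2.1 and Theorem 1. □

**Corollary 1.2.** *Let a linear Laplace program be $\varepsilon$-differentially private. Suppose its rates are at least $\varepsilon_0$ and its auxiliary samples have total rate at most $\alpha$ on each path. Put $K=\max\{1,(\varepsilon+2\alpha)/\varepsilon_0\}$ and $L=48+8\ln K$. One can mark at most $25K\sqrt L$ samples on each path so that the program which also publishes the noise of every unmarked sample is $411\,\varepsilon_0K^{3/2}L^{3/4}$-differentially private.*

*Proof.* Mark the samples paid for in Theorem 1, and use the last sentence of Proposition 2.1. □

The closest completeness results concern programs that compare one noisy value with another. Chadha, Sistla and Viswanathan [5] characterize private DiPA, and [6] extends this to several stored variables. The coupling approach to DiPA is developed in [11] and by Farzan, Li, Nikolov and Nittoor [8]. For programs with arithmetic, the tools in [1, 13, 14] check or search for couplings of restricted forms, and CheckDP [13] in particular uses templates that are affine in the differences. These tools do not guarantee that a private program has a proof of the form they use. Theorem 1 gives such a guarantee for affine proofs, provided that a proof may depend on the whole path and on all differences, as in [11].

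Affine proofs are also affine decision rules in the sense of robust optimization [3]. Bertsimas and Goyal [4] bound the loss of such rules, for a class of covering problems, by the square root of the number of constraints. Here that number grows with the stream, so we need a bound that does not involve it.

## 3 What privacy says about the constraints

Let $\Phi$ be the $n\times T$ matrix with entries $\Phi_{it}=g_{t,i}/\varepsilon_i$. For $x\in\mathbb R^n$, write $\|x\|_\varepsilon=\sum_i\varepsilon_i|x_i|$. The next proposition is our only use of the privacy of $\rho$.

**Proposition 3.1.** *For every $\lambda\in\mathbb R^T$ with $\lambda\ge0$,*

$$\|\Phi\lambda\|_\varepsilon\le\bar\varepsilon\,\|\Phi\lambda\|_\infty. \tag{1}$$

*Proof.* Let $y=\sum_t\lambda_tg_t$, so that $\|\Phi\lambda\|_\varepsilon=\|y\|_1$. By scaling and continuity, it is enough to prove $\|y\|_1\le\bar\varepsilon$ when $|y_i|<\varepsilon_i$ for all $i$.

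Let $E$ be the event that $\rho$ is taken and that all released values lie in a fixed bounded interval. Choose the interval so that $E$ has positive probability on the zero stream. On $E$, the form $\langle y,z\rangle$ is bounded above by a constant.

Let $a$ be the stream that equals $\operatorname{sgn}(y_i)$ at the entry read by each fresh sample $i$, and equals $0$ elsewhere. Let $\Delta$ be the change of means from the zero stream to $a$. Since $\mathbb Ee^{-\langle y,\eta\rangle}<\infty$, Markov's inequality gives

$$\Pr_{ka}[E]\le Ce^{-k\langle y,\Delta\rangle}$$

for all $k\in\mathbb N$, with $C$ independent of $k$. Applying Definition 1.3 $k$ times gives

$$\Pr_{ka}[E]\ge e^{-k\operatorname{loss}(\rho)}\Pr_0[E].$$

Letting $k\to\infty$, we obtain $\langle y,\Delta\rangle\le\operatorname{loss}(\rho)$. Finally,

$$\langle y,\Delta\rangle\ge\|y\|_1-2\sum_{i\text{ auxiliary}}|y_i|\ge\|y\|_1-2\sum_{i\text{ auxiliary}}\varepsilon_i .\qquad\square$$

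Since $\|x\|_\varepsilon\ge\varepsilon_0\|x\|_\infty$ and $\Phi\ne0$, it follows that $K\ge1$.

We will build the proof from two pieces. A matrix $B$ predicts each column of $\Phi$ from its paid coordinates. A vector $\kappa$ supplies enough slack to cover the prediction error.

**Proposition 3.2.** *Let $B\in\mathbb R^{n\times n}$ and $\kappa\in\mathbb R^n$. Suppose that $\kappa_i$ and the $i$th column of $B$ vanish for $i\notin S$, and that*

$$\|(I-B)\Phi e_t\|_\varepsilon\le\langle\kappa,\Phi e_t\rangle\qquad\forall t. \tag{2}$$

*Then $\rho$ has an affine proof that pays only for samples in $S$ and has static cost $\|\kappa\|_1+\sum_{i,j}\varepsilon_j|B_{ji}|$.*

*Proof.* Define

$$v_i(\Delta)=-\frac1{\varepsilon_i}\Big(\kappa_i+\sum_j\varepsilon_jB_{ji}\Delta_j\Big).$$

This map has the stated support and static cost. With $x=\Phi e_t$, inequality (2) gives

$$\langle g_t,\Delta+v(\Delta)\rangle=\sum_j\varepsilon_j\Delta_j\big((I-B)x\big)_j-\langle\kappa,x\rangle\le0.\qquad\square$$

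## 4 Constructing a sparse affine proof

We obtain $B$ by weighted regression and $\kappa$ by linear programming duality. To bound their size, we form a random combination of the constraints that is nearly nonnegative and has small entries. By (1), it has norm $O(\bar\varepsilon)$. It is driven by only about $K$ random jumps, so cancellation can hide at most a factor of about $\sqrt K$.

The weights that make this work combine two known ideas: the optimal design condition of Kiefer and Wolfowitz [9] for the samples, and $\ell_1$ Lewis weights [10, 7] for the constraints. We use no results from those papers.

In this section, $i,j$ index samples, $s,t$ index constraints, and $k,l$ range over the disjoint union of the two index sets.

### 4.1 Choosing weights by a fixed point

Fix $\Lambda>0$, which will later tend to infinity. Define the compact convex sets

$$D=\{\lambda\in[0,\Lambda]^T:\|\Phi\lambda\|_\infty\le1\},\qquad Q=\{q:\ q_t\in[1/T,L],\ q_j\in[0,L]\}.$$

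Given $(\lambda,q)\in D\times Q$, let $\Phi_\lambda=\Phi\operatorname{diag}(\lambda)$. Let $u_j\in\mathbb R^T$ be the $j$th row of $\Phi_\lambda$, and let $u_t=e_t$. Put

$$H=\sum_kq_ku_ku_k^{\mathsf T},\qquad G_{kl}=u_k^{\mathsf T}H^{-1}u_l,\qquad B_{ji}=G_{ji}q_i,\qquad r_t=\|(I-B)\Phi e_t\|_\varepsilon .$$

Since $H\succeq I/T$, all of these depend continuously on $(\lambda,q)$. The matrix $G$ is positive semidefinite, and the definition of $H$ gives

$$q_kG_{kk}\le1,\qquad\sum_kq_kG_{kk}=T,\qquad\sum_lq_lG_{kl}^2=G_{kk}. \tag{3}$$

The $j$th row of $(I-B)\Phi_\lambda$ is

$$u_j-\sum_iq_iu_iu_i^{\mathsf T}H^{-1}u_j=\sum_tq_tG_{jt}\,e_t .$$

Consequently

$$U:=\sum_j\varepsilon_j\sum_lq_l|G_{jl}|=\sum_{i,j}\varepsilon_j|B_{ji}|+\langle r,\lambda\rangle. \tag{4}$$

Finally, define

$$F_j=G_{jj}-\frac1L,\qquad F_t=\max\Big\{\frac1{q_t}-G_{tt},\ \max_j|G_{jt}|\Big\}-\frac1L .$$

**Proposition 4.1.** *There is a point $(\lambda,q)\in D\times Q$ such that*

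1. *$\lambda$ maximizes $\langle r,\cdot\rangle$ over $D$, where $r$ is evaluated at $(\lambda,q)$;*
2. *$F_k\le0$ for every $k$;*
3. *$F_k=0$ whenever $q_k$ exceeds the lower end of its interval.*

*Proof.* Apply Brouwer's theorem to the map that sends $(\lambda,q)$ to the Euclidean projection of $(\lambda+r,q+F)$ onto $D\times Q$. At a fixed point, (i) holds. Moreover, $F_k<0$ forces $q_k$ to its lower end, and $F_k>0$ forces $q_k=L$.

It remains to rule out $F_k>0$. If $q_j=L$, then $G_{jj}\le1/L$ by (3). Thus $F_j\le0$ for all $j$. If $q_t=L$, then $1/q_t-G_{tt}\le1/L$ and $|G_{jt}|\le\sqrt{G_{jj}G_{tt}}\le1/L$. Thus $F_t\le0$ for all $t$. □

Fix such a point, and write

$$m=\sum_kq_k,\qquad \nu=\sum_jG_{jj},\qquad S_1=\{j:q_j>0\}.$$

The columns of $B$ outside $S_1$ vanish, and $G_{jj}=1/L$ for $j\in S_1$.

**Proposition 4.2.** *We have $1\le m\le1+3L^2\nu$.*

*Proof.* The lower bound follows from $q_t\ge1/T$. Since $|S_1|\le L\nu$, the samples contribute at most $L^2\nu$ to $m$. The constraints with $q_t=1/T$ contribute at most $1$. Every other constraint has $F_t=0$, and so falls into one of two cases.

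- If $1/q_t-G_{tt}=1/L$, then $q_t=L(1-q_tG_{tt})$. By (3), the numbers $1-q_tG_{tt}$ are nonnegative and sum to $\sum_jq_jG_{jj}\le|S_1|$. These constraints contribute at most $L^2\nu$.
- If $|G_{jt}|=1/L$ for some $j$, then $q_t\le L^2\sum_jq_tG_{jt}^2$. By (3), these constraints also contribute at most $L^2\nu$. □

Let $R$ be the matrix obtained from $G$ by subtracting $1/q_t$ from each diagonal entry $G_{tt}$. The diagonal entries indexed by samples are unchanged.

**Proposition 4.3.** *For all $k,l$, we have $|R_{kl}|\le1/L$. For all $k$, we have $\sum_lq_lR_{kl}^2\le1/L$.*

*Proof.* For two samples, the first claim follows from $G_{jj}\le1/L$ and positive semidefiniteness. For a sample and a constraint, it follows from $F_t\le0$. The block of $-R$ indexed by constraints is $\operatorname{diag}(q_t)^{-1}-H^{-1}$. This is positive semidefinite because $H\succeq\operatorname{diag}(q_t)$, and its diagonal entries are at most $1/L$. The first claim follows.

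By (3), the sum in the second claim equals $G_{jj}$ when $k=j$. When $k=t$, it equals $G_{tt}-2G_{tt}+1/q_t$. Both are at most $1/L$. □

### 4.2 A random combination of constraints

Let $N_l$ be independent Poisson variables with means $q_l$, and put

$$Z_l=N_l-q_l,\qquad W_k=\sum_lR_{kl}Z_l,\qquad M=\sum_j\varepsilon_j\,\mathbb E|W_j| .$$

We use Poisson variables because $Z_t/q_t$ has the large variance $1/q_t$ when $q_t$ is small, yet never falls below $-1$. This matters since (1) applies only to nonnegative combinations.

By Proposition 4.3, Lemma 3 applies to every $W_k$. Note that $\operatorname{Var}W_j=G_{jj}$. With $\tau=2e^{-L/4}$, the lemma gives

$$\sum_j\varepsilon_jG_{jj}\le\frac{2M}{\sqrt L},\qquad \mathbb E(|W_j|-1)_+\le\tau LG_{jj},\qquad\mathbb E(|W_t|-1)_+\le\tau. \tag{5}$$

**Proposition 4.4.** *We have $M\le12\bar\varepsilon$.*

*Proof.* We first extend (1) to combinations that are bounded below. Suppose $\xi\in\mathbb R^T$ has all entries at least $-\beta$, where $\beta\ge0$. Write

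$$\Phi_\lambda\xi=\Phi_\lambda(\xi+\beta\mathbf 1)-\beta\Phi\lambda .$$

Applying (1) to each term and using $\|\Phi\lambda\|_\infty\le1$, we get

$$\|\Phi_\lambda\xi\|_\varepsilon\le\bar\varepsilon\big(\|\Phi_\lambda\xi\|_\infty+2\beta\big). \tag{6}$$

Now take $\xi=H^{-1}\sum_lZ_lu_l$. Then

$$(\Phi_\lambda\xi)_j=W_j,\qquad \xi_t=W_t+Z_t/q_t\ge W_t-1 .$$

Some entries $W_t$ may be very negative. To repair them, define

$$o_t=(-W_t-1)_+,\qquad\Omega=\sum_tq_to_t,\qquad\zeta=H^{-1}\sum_sq_so_se_s .$$

Proposition 4.3 gives

$$\zeta_t=o_t+\sum_sR_{ts}q_so_s\ge o_t-\Omega,\qquad|(\Phi_\lambda\zeta)_j|=\Big|\sum_sR_{js}q_so_s\Big|\le\Omega .$$

Thus the entries of $\zeta$ are at least $-\Omega$, and those of $\xi+\zeta$ are at least $-2-\Omega$. Apply (6) to both vectors. The triangle inequality gives

$$\sum_j\varepsilon_j|W_j|\le\|\Phi_\lambda(\xi+\zeta)\|_\varepsilon+\|\Phi_\lambda\zeta\|_\varepsilon\le\bar\varepsilon\Big(\max_j|W_j|+4+6\Omega\Big).$$

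By (5), we have $\mathbb E\max_j|W_j|\le1+\tau L\nu$ and $\mathbb E\Omega\le\tau m$. Taking expectations and using Proposition 4.2,

$$\frac M{\bar\varepsilon}\le5+6\tau+19\tau L^2\nu .$$

The first inequality in (5) gives

$$\nu\le\frac{2K}{\sqrt L}\cdot\frac M{\bar\varepsilon}. \tag{7}$$

Since $6\tau\le1$, it follows that

$$\frac M{\bar\varepsilon}\le6+76KL^{3/2}e^{-L/4}\,\frac M{\bar\varepsilon}.$$

Our choice of $L$ makes $Ke^{-L/8}=e^{-6}$, and $L^{3/2}e^{-L/8}<1$ for $L\ge48$. The coefficient of $M/\bar\varepsilon$ on the right is therefore less than $76e^{-6}<1/2$. As $M$ is finite, the claim follows. □

### 4.3 Extracting the proof

*Proof of Theorem 1.* Proposition 4.4 and (5) give

$$\sum_{j\in S_1}\varepsilon_j=L\sum_{j\in S_1}\varepsilon_jG_{jj}\le24\bar\varepsilon\sqrt L .$$

By (7) and Proposition 4.2, we also have $m\le73KL^{3/2}$. Apply Lemma 4 to each $W_j=\sum_lG_{jl}Z_l$ and sum with weights $\varepsilon_j$. This gives

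$$U\le4\sqrt m\,M\le411\,\bar\varepsilon\sqrt K\,L^{3/4}. \tag{8}$$

Recall that $\lambda$ maximizes $\langle r,\cdot\rangle$ over $D$. Linear programming duality provides $\kappa\in\mathbb R^n$ and $\omega\in\mathbb R^T$, with $\omega\ge0$, such that

$$r_t\le\langle\kappa,\Phi e_t\rangle+\omega_t\quad\forall t,\qquad\|\kappa\|_1+\Lambda\sum_t\omega_t=\langle r,\lambda\rangle .$$

By complementary slackness, $\kappa$ is supported on $S_2=\{i:|(\Phi\lambda)_i|=1\}$. By (1),

$$\sum_{i\in S_2}\varepsilon_i\le\|\Phi\lambda\|_\varepsilon\le\bar\varepsilon .$$

Hence $S=S_1\cup S_2$ has total rate at most $25\bar\varepsilon\sqrt L$. From (4),

$$\|\kappa\|_1+\sum_{i,j}\varepsilon_j|B_{ji}|\le U,\qquad\omega_t\le U/\Lambda .$$

The bound (8) does not depend on $\Lambda$. We may therefore let $\Lambda\to\infty$ along a sequence on which $S$ is constant and $(B,\kappa)$ converges. The limit satisfies (2) and the same bounds. Proposition 3.2 completes the proof. □

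The theorem extends to a path whose tests confine $z$ to an arbitrary closed convex set. Such a set is an intersection of half-spaces, and Proposition 3.1 holds for every finite subfamily of them, together with the released forms. Each subfamily thus has an affine proof obeying the two bounds of Theorem 1. The pairs $(c,A)$ obeying these bounds form a compact set, and validity for each half-space is a closed condition. So a single pair works for all of them.

## 5 Is the factor $\sqrt K$ necessary?

The bound on the number of paid samples is optimal up to $\sqrt L$. A program that releases $K$ fresh samples of rate $\varepsilon_0$ has loss $K\varepsilon_0$, and every proof must pay for all of them.

To show that the cost is also nearly optimal, we give a private program whose cheap proofs must choose which samples to move after seeing $\Delta$.

**Definition 5.1.** *Let $p\ge4$ be a power of two, let $T=p^2$, and let $0<b\le T$. Let $h_1,\dots,h_T\in\{-1,1\}^T$ be the rows of a Hadamard matrix. The program $\mathcal P(p,b)$ uses rate $\varepsilon_0$ for all samples. It first draws a fresh sample $z_0$ and a vector $w$ of $T$ fresh samples. Then, for $t=1,\dots,T$, it draws $z_t$ and tests whether*

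$$p\,z_t+\frac bT\langle h_t,w\rangle<z_0 .$$

*It halts at the first failure. Let $\rho^*$ be the path on which every test passes.*

**Theorem 2.** *The following statements hold.*

1. *If $z_1,\dots,z_T$ are fresh and $b=p^{3/2}$, then $\mathcal P(p,b)$ is $5p\varepsilon_0$-differentially private.*
2. *If $z_1,\dots,z_T$ read no input and $b=p^{1/2}$, then $\mathcal P(p,b)$ is $5\varepsilon_0$-differentially private.*
3. *In both cases, a proof for $\rho^*$ that pays for fewer than $p^2$ samples costs at least $b\varepsilon_0$. An affine proof for $\rho^*$ costs at least $b\varepsilon_0/3$, however many samples it pays for.*

*Proof.* We treat (i) and (ii) together, with $\sigma=1$ in (i) and $\sigma=0$ in (ii). Fix a path and two adjacent streams, so that $|\Delta_t|\le\sigma$ for $t\ge1$. Put

$$\beta_t=\frac bT\langle h_t,\Delta_w\rangle,\qquad\theta=\frac b{\sqrt p}.$$

Orthogonality of the $h_t$ gives $\sum_t\beta_t^2\le b^2$. Leave the noise on $w$ alone, and displace the other samples as follows.

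- Take $v_0=\theta+\sigma p-\Delta_0$, so that $z_0$ shifts by $\theta+\sigma p$.
- For a test that passes, take $v_t=0$ if $\beta_t\le\theta$, and $v_t=-\beta_t/p$ otherwise. Its left side shifts by at most $\theta+\sigma p$. These displacements have total size at most $\sum_t\beta_t^2/(\theta p)\le\theta$.
- For the test that fails, if there is one, take $v_t=(\theta+2\sigma p+b)/p$. Its left side shifts by at least $\theta+\sigma p$.

The resulting shift is valid, and

$$\|v\|_1\le1+2\theta+\sigma(p+2)+\frac{\theta+b}p .$$

In (i) this equals $3p+\sqrt p+4\le5p$. In (ii) it is at most $5$. Proposition 2.1 gives both privacy claims.

For (iii), consider a proof of cost $C\varepsilon_0$. Let $\Delta^t$ equal $h_t$ on $w$ and vanish elsewhere. Validity for test $t$ says that, at $\Delta^t$,

$$pv_t+b+\frac bT\langle h_t,v_w\rangle\le v_0 .$$

Since $b\le T$, this implies

$$b\le C+p\,|v_t(\Delta^t)|. \tag{9}$$

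If the proof pays for fewer than $T$ samples, then some $z_t$ with $t\ge1$ is unpaid, and so $C\ge b$.

Now suppose $v(\Delta)=c+A\Delta$. Then $\|c\|_1\le C$. Also $\|A\Delta\|_1\le C$ on $[-1,1]^n$, because $2A\Delta=v(\Delta)-v(-\Delta)$. Let $A_t\in\mathbb R^T$ be the part of the row for $z_t$ that multiplies $\Delta_w$.

Khintchine's inequality [12] states that $\|x\|_2\le\sqrt2\,\mathbb E|\langle x,s\rangle|$ for a uniformly random sign vector $s$. Hence $\sum_t\|A_t\|_2\le\sqrt2\,C$, and

$$\sum_t|v_t(\Delta^t)|\le\|c\|_1+\sqrt T\sum_t\|A_t\|_2\le C+\sqrt2\,pC .$$

Averaging (9) over $t$ gives $b\le(1+1/p+\sqrt2)\,C\le3C$. □

In case (i) there are no auxiliary samples, so $\rho^*$ has $K\le5p$. Applying (1) to the average of the first $p$ constraints gives $K\ge p$. The lower bound $p^{3/2}\varepsilon_0$ therefore has order $\bar\varepsilon\sqrt K$. It applies to all affine proofs, and also to all proofs that pay for fewer than $K^2/25$ samples.

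In case (ii) the loss stays bounded while the lower bound tends to infinity. So Theorem 1 would be false if the auxiliary samples were left out of $\bar\varepsilon$.

We do not know whether the logarithmic factors in Theorem 1 can be removed.

## Lemmata

### Sums of centred Poisson variables

Let $N_l$ be finitely many independent Poisson variables with means $q_l\ge0$. For real coefficients $a_l$, write

$$Z_l=N_l-q_l,\qquad W=\sum_la_lZ_l,\qquad\sigma^2=\sum_lq_la_l^2,\qquad m=\sum_lq_l .$$

**Lemma 3.** *Suppose that $L\ge4$, that $|a_l|\le1/L$ for all $l$, and that $\sigma^2\le1/L$. Then*

$$\sigma^2\le\frac{2\,\mathbb E|W|}{\sqrt L}\qquad\text{and}\qquad\mathbb E(|W|-1)_+\le2L\sigma^2e^{-L/4}.$$

*Proof.* We have

$$\mathbb EW^4=3\sigma^4+\sum_lq_la_l^4\le4\sigma^2/L .$$

Hölder's inequality gives $\sigma^6\le(\mathbb E|W|)^2\,\mathbb EW^4$, which proves the first claim.

For the second, let $\theta=L/2$. Since $e^x-1-x\le x^2$ for $|x|\le1$, we have $\mathbb Ee^{\pm\theta W}\le e^{\theta^2\sigma^2}$. Therefore

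$$\mathbb E\cosh(\theta W)-1\le\theta^2\sigma^2e^{\theta^2\sigma^2}\le\theta^2\sigma^2e^{L/4}.$$

For $|x|\ge1$,

$$\cosh(\theta x)-1\ge\tfrac14e^{\theta|x|}\ge\tfrac14\theta e^{\theta}(|x|-1).$$

Combining the two bounds gives

$$\mathbb E(|W|-1)_+\le4\theta\sigma^2e^{L/4-\theta}=2L\sigma^2e^{-L/4}.\qquad\square$$

**Lemma 4.** *If $m\ge1$, then $\sum_lq_l|a_l|\le4\sqrt m\,\mathbb E|W|$.*

*Proof.* Choose $s_l\in\{-1,1\}$ with $s_la_l=|a_l|$. Put $f=\sum_ls_lZ_l$ and $\theta=1/(2\sqrt m)\le1/2$. For bounded $\varphi$, the Poisson distribution satisfies

$$\mathbb E[Z_l\,\varphi(N)]=q_l\,\mathbb E[\varphi(N+e_l)-\varphi(N)].$$

Taking $\varphi=\sin(\theta f)$ gives

$$\mathbb E[W\sin(\theta f)]=\sin\theta\;\mathbb E\cos(\theta f)\sum_lq_l|a_l|-(1-\cos\theta)\,\mathbb E\sin(\theta f)\sum_lq_la_l .$$

Since $\mathbb Ef^2=m$, we have $\mathbb E\cos(\theta f)\ge7/8$. Also $\sin\theta\ge23\theta/24$ and $1-\cos\theta\le\theta/4$. Thus

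$$\mathbb E|W|\ge\Big(\frac78\cdot\frac{23}{24}-\frac14\Big)\theta\sum_lq_l|a_l|\ge\frac\theta2\sum_lq_l|a_l|.\qquad\square$$
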